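# Two Points Suffice: An Interpolation Proof of the Auxiliary-QP Bound for Matrix Multiplication Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The best $k$-term approximation of a matrix product is hard to find, but its error is bounded by the values of auxiliary quadratic programs. The original proof of this bound, and the shorter ones available from the sampling literature, compute the mean error of a random $s$-term approximation coefficient by coefficient. We show that this computation is unnecessary. After normalization, the mean error and the auxiliary objective are both affine in $s$. They agree when one term is kept and when all terms are kept, so they agree for every $s$. We also show that a single auxiliary program suffices and that the rounding can be made deterministic.

**Keywords:** Matrix Multiplication Approximation, Sparsity Constrained Quadratic Programming, Exchangeability, Interpolation

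## 1 Introduction

A matrix product $AB^\top$ is a sum of $n$ outer products. A standard way to approximate it is to keep $k$ of them, suitably reweighted (Drineas et al., 2006). How well this can work depends on how the terms cancel or reinforce one another. The paper *Unveiling the Hidden Structure*, cited below as [UHS], captures this dependence in its main result, Theorem 4.1. That theorem bounds the optimal error through quadratic programs whose matrices interpolate between an interaction matrix and its diagonal.

In the original proof, the interpolated matrix appears at the end of a calculation with binomial coefficients. Our goal is a proof in which the interpolation itself does that work.

The contributions are:

- A proof of the full theorem that checks only two trivial cases, a single term and all the terms. It counts no subsets, computes no pairwise inclusion probabilities, and relies on no cited result.
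- Two complements that the proof does not depend on: the minimum over $k$ programs is always attained by the last one, and a deletion rule rounds any auxiliary solution deterministically.

Section 2 fixes notation and Section 3 reviews the known arguments. Section 4 states the theorem and gives its entire proof. Section 5 works through an example, and Appendix A proves the complements.

## 2 Problem Formulation

### 2.1 The Sparse Approximation Problem

Let $A$ and $B$ have columns $a_1,\dots,a_n$ and $b_1,\dots,b_n$. The *interaction matrix* $G$ has entries $G_{ij}=\langle a_i,a_j\rangle\langle b_i,b_j\rangle$. It is the Gram matrix of the terms $a_jb_j^\top$ for the Frobenius inner product. It is therefore positive semidefinite (PSD), and

$$\Big\|AB^\top-\sum_j x_ja_jb_j^\top\Big\|_F^2=\Big\|\sum_j(1-x_j)a_jb_j^\top\Big\|_F^2=(\mathbf 1-x)^\top G(\mathbf 1-x).$$

For any symmetric $G$, write

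$$f(x)=(\mathbf 1-x)^\top G(\mathbf 1-x)=\mathbf 1^\top G\mathbf 1+g(x),\qquad g(x)=x^\top Gx-2\langle G\mathbf 1,x\rangle .$$

The optimal $k$-term error with weights in $K\subseteq\mathbb R^n$ is

$$v_k^*(K,G)=\inf\{f(x):x\in K,\ \|x\|_0\le k\}.\tag{SCQP}$$

### 2.2 The Auxiliary Programs

For $1\le s\le n$, following [UHS], put

$$\beta_s=\frac{s-1}{n-1},\qquad G^{(s)}=\beta_sG+(1-\beta_s)\operatorname{diag}(G),$$

so that $G^{(1)}=\operatorname{diag}(G)$ and $G^{(n)}=G$. The auxiliary programs are

$$w_s^*(K)=\inf_{y\in K}\phi_s(y),\qquad \phi_s(y)=y^\top G^{(s)}y-2\langle G\mathbf 1,y\rangle,\tag{Aux-QP}$$

with $w_0^*(K)=0$. The definition of $\beta_s$ requires $n\ge2$, which we assume. (If $n=1$, then $\operatorname{diag}(G)=G$ and the two programs differ only by the constant $\mathbf 1^\top G\mathbf 1$, so there is nothing to prove.)

We write $e_i$ for the standard basis vectors and $y_S=\sum_{i\in S}y_ie_i$.

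## 3 Related Work

**Counting Subsets.** The proof in [UHS, Appendix A.3] sums $f(y_S)$ over all sets $S$ of size $s$. It counts the sets containing a given index and a given pair, applies two binomial identities, and regroups the result into $\phi_s(y)$. The case $s=1$ is treated separately.

**Moments of Random Subsets.** The identity behind that calculation is older. For a uniformly random set $S$ of size $s$, Takáč et al. (2013, Lemma 1) prove

$$\mathbb E\,[y_S^\top Gy_S]=\tfrac sn\,y^\top G^{(s)}y .$$

They use symmetry to reduce to one diagonal and one off-diagonal term, evaluate both means, and regroup. Qu & Richtárik (2016, Corollary 3.1 and Lemma 3.4) obtain the identity from the matrix of pairwise inclusion probabilities. Szegedy & Thorup (2007, Section 3) use the same probabilities for covariance matrices. Together with $\mathbb E\,y_S=\frac sn y$, these arguments give the simplest earlier routes to the theorem that we know.

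**Symmetry and Deletion Arguments.** Minsky & Papert (1969) observed that averaging a polynomial over the 0–1 vectors of weight $s$ gives a polynomial in $s$ of no larger degree. Fixing an unknown covariance by letting a sample exhaust its population is a textbook device (see, e.g., Pitman, 1993). Our proof borrows both ideas. Proposition 4.3 uses the greedy vertex deletion studied by Asahiro et al. (2000).

| Argument | What is evaluated | How $G^{(s)}$ is reached |
|---|---|---|
| [UHS] | Two subset counts and their binomial ratios | Regrouping coefficients |
| Szegedy & Thorup; Qu & Richtárik | Single and pairwise inclusion probabilities | Regrouping coefficients |
| Takáč et al. | Mean diagonal and mean off-diagonal term | Regrouping coefficients |
| Section 4 | The cases $s=1$ and $s=n$ | Two points determine a line |

Table 1: Routes to the bound.

**Positioning This Work.** We keep the uniformly random support of [UHS] and the symmetry step of Takáč et al., whose argument is the closest to ours. We remove the rest of the calculation: the pair term is never evaluated, the linear term needs no separate treatment, and nothing is regrouped. The moment proofs are already short, so the gain over them is the removal of their computational step rather than a large saving in length. Neither the theorem nor the underlying identity is claimed as new.

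## 4 Main Results

The idea is to switch on the coordinates of a vector $y$ in random order, and to follow the mean change in error per coordinate switched on.

### 4.1 The Upper Bound via Interpolation

**Theorem 4.1** (Auxiliary-QP Bound; [UHS, Theorem 4.1]). *Let $G$ be symmetric and let $K=\Omega^n$, where $0\in\Omega\subseteq\mathbb R$. For every $k\in\{1,\dots,n\}$,*

$$v_k^*(K,G)\le u_k^*(K,G):=\min_{0\le s\le k}\Big(\mathbf 1^\top G\mathbf 1+\frac sn\,w_s^*(K)\Big).$$

*Proof.* Fix $y\in K$. Let $Z_1,\dots,Z_n$ be the vectors $y_1e_1,\dots,y_ne_n$ in uniformly random order, and let $X_s=Z_1+\dots+Z_s$. Then $g(X_s)$ is the sum of $s$ terms $g(Z_i)$ and $s(s-1)$ terms $Z_i^\top GZ_j$ with $i\ne j$. By symmetry,

$$L(s):=\frac ns\,\mathbb E\,g(X_s)=n\,\mathbb E\,g(Z_1)+n(s-1)\,\mathbb E\,[Z_1^\top GZ_2].$$

So $L(s)$ is affine in $s$, as is $\phi_s(y)$ by definition. They agree at both ends:

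$$L(1)=\sum_i g(y_ie_i)=\phi_1(y),\qquad L(n)=g(y)=\phi_n(y).$$

Hence they agree for all $1\le s\le n$, that is,

$$\mathbb E\,f(X_s)=\mathbf 1^\top G\mathbf 1+\frac sn\,\phi_s(y).\tag{1}$$

For $s\le k$, the vector $X_s$ is always feasible for (SCQP), so $v_k^*(K,G)\le\mathbb E f(X_s)$. Now take the infimum over $y$. The term $s=0$ is the value of $f$ at the feasible point $0$. $\square$

**Discussion and Interpretation.** The proof explains the form of $G^{(s)}$. A single term sees only $\operatorname{diag}(G)$, the full sum sees $G$, and symmetry forces a straight line between them. The coefficient $\beta_s$ is the position of $s$ on the segment from $1$ to $n$.

The statement in [UHS] also assumes that $K$ is convex and $G$ is PSD. Neither the proof there nor the one above needs these assumptions. When they hold, the bound itself simplifies.

**Proposition 4.2** (One Program Suffices). *If, in addition, $\Omega$ is convex and $G$ is PSD, then*

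$$u_k^*(K,G)=\mathbf 1^\top G\mathbf 1+\frac kn\,w_k^*(K).$$

*Proof.* Apply Jensen's inequality to (1); see Appendix A.1. $\square$

The discussion in [UHS] suggests that the best $s$ depends on the instance, and its Algorithm 1 solves $k$ programs. Under that paper's hypotheses, $s=k$ is always optimal.

**Proposition 4.3** (Deterministic Rounding). *Given a symmetric $G$, a vector $y\in\mathbb R^n$ and $1\le s\le n$, one can find in $O(n^2)$ arithmetic operations a set $S$ of size $s$ with*

$$f(y_S)\le\mathbf 1^\top G\mathbf 1+\frac sn\,\phi_s(y).$$

*Proof.* Repeatedly delete the heaviest vertex of a suitable weighted graph; see Appendix A.2. $\square$

**Analytical Consequences.** Let $G$ be PSD with $\mathbf 1^\top G\mathbf 1>0$. Put $\rho_G=\operatorname{Tr}(G)/\mathbf 1^\top G\mathbf 1$ and $\gamma_k^*=(\beta_k+(1-\beta_k)\rho_G)^{-1}$. Then

$$\phi_k(\gamma\mathbf 1)=(\gamma^2/\gamma_k^*-2\gamma)\,\mathbf 1^\top G\mathbf 1 .$$

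The two closed-form bounds of [UHS] follow from Theorem 4.1 by choosing $\gamma$.

1. **Binary weights.** For $\Omega=\{0,1\}$, the choices $\gamma=0$ and $\gamma=1$ give
$$v_k^*\le\min\Big\{1,\Big(1-\frac kn\Big)\Big(1+\frac{k(\rho_G-1)}{n-1}\Big)\Big\}\,\mathbf 1^\top G\mathbf 1 .$$

2. **Scaled weights.** If $\gamma_k^*\in\Omega$, the choice $\gamma=\gamma_k^*$ gives
$$v_k^*\le\Big(1-\frac kn\gamma_k^*\Big)\mathbf 1^\top G\mathbf 1 .$$

## 5 Illustration: A Three-Term Product

Take the row vectors $A=(3,2,-1)$ and $B=(1,1,1)$, with $y=\mathbf 1$. Then $AB^\top=4$, $\mathbf 1^\top G\mathbf 1=16$ and $\operatorname{Tr}(G)=14$. The endpoint values are $\phi_1(y)=14-32=-18$ and $\phi_3(y)=16-32=-16$. The proof predicts $L(2)=-17$ without examining any two-term approximation, and enumeration confirms it.

| $s$ | Errors $f(y_S)$ | Mean error | $L(s)$ |
|---|---|---|---|
| 1 | $1,\ 4,\ 25$ | $10$ | $-18$ |
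| 2 | $1,\ 4,\ 9$ | $14/3$ | $-17$ |
| 3 | $0$ | $0$ | $-16$ |

Table 2: The normalized mean $L(s)$ lies on a line.

## References

[UHS] *Unveiling the Hidden Structure: Tight Bounds for Matrix Multiplication Approximation via Convex Optimization.* Anonymous manuscript.

Y. Asahiro, K. Iwama, H. Tamaki and T. Tokuyama. Greedily finding a dense subgraph. *Journal of Algorithms* 34, 2000.

P. Drineas, R. Kannan and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing* 36, 2006.

M. Minsky and S. Papert. *Perceptrons.* MIT Press, 1969.

J. Pitman. *Probability.* Springer, 1993.

Z. Qu and P. Richtárik. Coordinate descent with arbitrary sampling II: Expected separable overapproximation. *Optimization Methods and Software* 31, 2016. Numbering follows arXiv:1412.8063.

M. Szegedy and M. Thorup. On the variance of subset sum estimation. arXiv:cs/0702029, 2007.

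M. Takáč, A. Bijral, P. Richtárik and N. Srebro. Mini-batch primal and dual methods for SVMs. *ICML*, 2013. arXiv:1303.2314.

## A Appendix: Proofs of the Complements

### A.1 Proof of Proposition 4.2 (One Program Suffices)

We must show that $k\,w_k^*(K)\le s\,w_s^*(K)$ for $0\le s\le k$. For $s=0$, this holds because $w_k^*(K)\le\phi_k(0)=0$.

Let $s\ge1$ and $y\in K$, and define $Z_i$ and $X_s$ as in Section 4.1. Given $X_k$, the vectors $Z_1,\dots,Z_k$ have equal conditional means by symmetry, and they sum to $X_k$. Hence $\mathbb E[X_s\mid X_k]=\frac skX_k$. Since $G$ is PSD, $g$ is convex, and Jensen's inequality gives

$$\mathbb E\,g\big(\tfrac skX_k\big)\le\mathbb E\,g(X_s).$$

The vector $\frac sk y$ lies in $K$, because $K$ is convex and contains $0$. Applying (1) to $\frac sk y$ on the left and to $y$ on the right, we get

$$\frac kn\,w_k^*(K)\le\frac kn\,\phi_k\big(\tfrac sk y\big)\le\frac sn\,\phi_s(y).$$

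Take the infimum over $y\in K$. $\square$

### A.2 Proof of Proposition 4.3 (Deterministic Rounding)

We need a set $S$ of size $s$ with $g(y_S)/s\le\phi_s(y)/n$. Put $c_i=g(y_ie_i)$. If $s=1$, an index with the smallest $c_i$ works, since $\phi_1(y)=\sum_ic_i$.

Let $s\ge2$, and give each pair of distinct indices the weight

$$W_{ij}=\tfrac12(c_i+c_j)+(s-1)\,y_iG_{ij}y_j .$$

The mean weight of the pairs in a set $T$ of size $r\ge2$ is

$$\mu(T)=\frac1r\sum_{i\in T}c_i+\frac{s-1}{r(r-1)}\sum_{\substack{i,j\in T\\ i\ne j}}y_iG_{ij}y_j .$$

This equals $\phi_s(y)/n$ when $r=n$, and $g(y_T)/s$ when $r=s$.

Start from $T=\{1,\dots,n\}$. While $r>s$, delete an index $i$ with the largest row sum $\sum_{j\in T\setminus\{i\}}W_{ij}$. The row sums have mean $(r-1)\mu(T)$, so the $r-1$ deleted pairs have mean weight at least $\mu(T)$. The remaining pairs therefore have mean weight at most $\mu(T)$. Thus $\mu$ never increases, and the final set $S$ satisfies $g(y_S)/s\le\phi_s(y)/n$.

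Forming the weights and row sums takes $O(n^2)$ operations. Each of the $n-s$ deletions takes $O(n)$ more. $\square$
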